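# Finitely Many Offsets Repair Only Thinly Indefinite Kernel Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernelized elastic net accepts indefinite kernels, but its error analysis for them assumes that the dictionary can approximate the target. We ask whether finitely many fixed offset functions, such as an intercept or a polynomial tail, make this assumption unnecessary. Consider a symmetric kernel on a connected domain of dimension $d\ge2$ that is smooth near a diagonal point and has invertible Taylor matrices there in two of the coordinates. If $q$ offsets make some estimator in the span of the dictionary universally consistent, then, for one of the two signs, each degree adds fewer than $(q+1)(2q+3)$ eigenvalues of that sign to these matrices. Otherwise there is a noiseless problem with a non-atomic input distribution on which no function in the span predicts better than zero. An explicit kernel that gains $q$ negative eigenvalues per degree is repaired by $q$ offsets, so the growth order in the degree is sharp. In particular, on a domain containing the origin and for all but countably many values of its bias, the sigmoid kernel cannot be repaired by any finite set of offsets.

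**Keywords:** Elastic net regularization, kernelized dictionary, indefinite kernel, offset, universal consistency, lower bounds, Borsuk–Ulam theorem

## 1. Introduction and Motivation

Many similarity measures used in practice are not positive semidefinite, and coefficient-based regularization is a standard way of learning with them. Feng et al. (2016) list this freedom among the advantages of their kernelized elastic net regularization (KENReg). Their analysis of indefinite kernels assumes that a certain approximation error tends to zero. Whether it does depends on the unknown input distribution, because the centres of the dictionary must be sample points. The classical remedy for a lack of definiteness is to append a few fixed functions to the dictionary. This paper studies how far that remedy goes.

We first fix the setting. Let $\mathcal X$ be the closure of a bounded connected open set $U\subset\mathbb R^d$. Let $\mathcal K$ be a continuous symmetric kernel on $\mathcal X$, and let $V$ be the span of continuous *offsets* $\varphi_1,\dots,\varphi_q$. Rescaling these functions does not affect our results, so we may take them bounded by $1$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $\rho$ on $\mathcal X\times[-1,1]$, with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. For $c=(\alpha,\beta)\in\mathbb R^{m+q}$ put $f_c=\sum_i\alpha_i\mathcal K(x_i,\cdot)+\sum_l\beta_l\varphi_l$. KENReg with offsets returns $f_{\mathbf z}=f_{c_{\mathbf z}}$, where

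$$c_{\mathbf z}=\arg\min_c\ \frac1m\sum_{i=1}^m(y_i-f_c(x_i))^2+\lambda_1\|c\|_1+\lambda_2\|c\|_2^2. \tag{1}$$

Our lower bounds apply to every element of $\mathcal H_{\mathbf z}=\{f_c:c\in\mathbb R^{m+q}\}$. They therefore cover unpenalized offsets, other penalties and data-dependent tuning. An estimator is *universally consistent* if its $L^2_{\rho_{\mathcal X}}$-distance to $f_\rho$ tends to zero in probability for every $\rho$.

Section 2 reduces universal consistency to the absence of certain signed measures. Section 3 gives a topological criterion that produces such measures for every $V$ of a given dimension. Section 4 derives the lower bounds for smooth kernels and gives the example showing their order to be sharp. Section 5 discusses earlier work and Section 6 concludes. Two lemmas and the proof of Theorem 6 are in the appendices.

## 2. KENReg with Offsets, and Null Measures

For a finite signed measure $\mu$, write $\mathcal K\mu=\int\mathcal K(\cdot,x)\,d\mu(x)$.

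**Definition 1** *A signed measure $\mu\neq0$ on $\mathcal X$ is $V$-null if it annihilates $V$ and $\mathcal K\mu=0$ on $\operatorname{supp}\mu$. We say that $V$ repairs $\mathcal K$ if there is no $V$-null measure.*

**Proposition 2**

*(i) Let $\mu$ be $V$-null. Put $\rho_{\mathcal X}=|\mu|/\|\mu\|$ and $y=h(x)$, where $h=d\mu/d|\mu|\in\{\pm1\}$. Then almost surely, for every $m$ and every $f\in\mathcal H_{\mathbf z}$,*

$$\|f-f_\rho\|_{L^2_{\rho_{\mathcal X}}}^2=1+\|f\|_{L^2_{\rho_{\mathcal X}}}^2. \tag{2}$$

*If $\mu$ has finite support, the squared error of $f$ clipped to $[-1,1]$ is at least the smallest atom of $\rho_{\mathcal X}$.*

*(ii) Let $\lambda_1,\lambda_2\to0$ and $\lambda_1^4m/\log m\to\infty$. If no $V$-null measure is absolutely continuous with respect to $\rho_{\mathcal X}$, then (1) is consistent for $\rho$.*

**Proof** (i) All centres lie in $\operatorname{supp}\mu$, so $\int fh\,d\rho_{\mathcal X}=0$. This gives (2). It also gives $fh\le0$ at some atom when the support is finite.

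(ii) The offsets and the sections $\mathcal K(w,\cdot)$, $w\in\operatorname{supp}\rho_{\mathcal X}$, span a dense subspace of $L^2_{\rho_{\mathcal X}}$. Indeed, a function $h\ne0$ orthogonal to all of them would make $h\rho_{\mathcal X}$ a $V$-null measure.

Comparison with $c=0$ gives $\|c_{\mathbf z}\|_1\le1/\lambda_1$. The difference between the true and empirical risks of $f_c$ is a quadratic polynomial in $c$, and each of its coefficients involves at most two centres. Condition on these centres and apply Hoeffding's inequality and a union bound. With probability tending to one, all the coefficients are $O(\sqrt{\log m/m})$. The two risks then differ by $o(1)$ uniformly on $\|c\|_1\le1/\lambda_1$.

Fix a finite combination of offsets and sections within $\varepsilon$ of $f_\rho$. With probability tending to one, we can move its centres to nearby sample points and obtain $f_{c^\circ}$ within $2\varepsilon$ of $f_\rho$, with $\|c^\circ\|_1$ bounded independently of $m$. Comparing $c_{\mathbf z}$ with $c^\circ$ in (1) gives $\|f_{\mathbf z}-f_\rho\|^2\le4\varepsilon^2+o(1)$. ∎

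Thus some estimator in $\mathcal H_{\mathbf z}$ is universally consistent if and only if $V$ repairs $\mathcal K$, and in that case (1) is one.

## 3. A Topological Obstruction to Repair

From now on $d\ge2$, and $\mathbb R^2$ is the plane of the first two coordinates. Let $T$ be a finite set, possibly empty, whose Gram matrix $\mathcal K_T$ is invertible. Put $k_T(x)=(\mathcal K(t,x))_{t\in T}$ and

$$\mathcal K^T(x,x')=\mathcal K(x,x')-k_T(x)^\top\mathcal K_T^{-1}k_T(x').$$

We use a family of planar configurations made of rotating pairs, pairs of pairs, and so on. Let $n=2^L\ge2$. Attach a unit vector $\theta_w\in\mathbb R^2$ to each of the $n-1$ internal nodes $w$ of the binary tree of depth $L$, so that $\theta$ ranges over the torus $\mathbb T=(S^1)^{n-1}$. To each leaf $i\in\{\pm1\}^L$ assign the point

$$s_i(\theta)=\sum_{l=1}^L4^{-l}\,i_l\,\theta_{(i_1,\dots,i_{l-1})}.$$

These $n$ points are distinct, and $|s_i|<1/3$. The automorphism group $\Gamma$ of the tree has order $2^{n-1}$. It acts on $\mathbb T$ by permuting the $\theta_w$ and changing their signs, in such a way that $s_{\gamma i}(\gamma\theta)=s_i(\theta)$. The action is free because the points are distinct.

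**Definition 3** *$\mathcal K$ has a positive $n$-cluster if there are a finite set $T\subset U$ with $\mathcal K_T$ invertible and a closed ball $\bar B(p,\varepsilon)\subset U\setminus T$ such that, for every $\theta\in\mathbb T$, the Gram matrix of $\mathcal K^T$ on the points $p+\varepsilon s_i(\theta)$ is positive definite. Negative $n$-clusters are defined likewise.*

**Theorem 4** *Let $d\ge2$, and suppose that $\mathcal K$ has both a positive and a negative $n$-cluster. Then for every $V$ with $\dim V\le n-2$ there exist*

*(i) a finitely supported $V$-null measure;*

*(ii) a $V$-null measure $\mu$ whose positive and negative parts have disjoint supports and which satisfies $|\mu|(B(x,r))\le Cr^{d-1}$ for all balls.*

The proof rests on a result of Borsuk–Ulam type. Let $k\ge1$, and let $E$ be a finite-dimensional orthogonal representation of $\Gamma$. Put

$$M=\mathbb T\times S^{k+n-1}\times[0,1]\times\{\omega\in E:|\omega|\le2\},$$

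with points $(\theta,v,\tau,\omega)$. The group $G=\Gamma\times\{\pm1\}$ acts freely on $M$. Here $\Gamma$ acts on $\theta$ and $\omega$ and permutes the last $n$ coordinates of $v\in\mathbb R^{k+n}$, while $-1$ sends $v$ to $-v$. On $\mathbb R^{n-1}$, let $\Gamma$ act trivially and let $-1$ act by a change of sign.

**Proposition 5** *Let $F_1:M\to\mathbb R^{k+n}$, $F_2:M\to\mathbb R^{n-1}$ and $\Phi:M\to E$ be continuous and $G$-equivariant, with $|\Phi|\le1$. Suppose that*

$$|F_1-A_\tau(\theta)v|<|A_\tau(\theta)v|\qquad\text{for }\tau\in\{0,1\},$$

*where $A_0,A_1$ are continuous equivariant families of symmetric matrices. Suppose also that the leading $k\times k$ block of each family is constant and invertible, and that its Schur complement is negative definite for $\tau=0$ and positive definite for $\tau=1$. Then $F_1=0$, $F_2=0$ and $\Phi=\omega$ at some point of $M$.*

**Proof** The map $(F_1,F_2,\omega-\Phi)$ is a section of a vector bundle over $M/G$ whose rank equals $\dim M$. It has no zeros on the boundary. The parity of the number of zeros of a transverse approximation is therefore defined, and it is unchanged by homotopies without boundary zeros. We compute it on a model.

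First deform $\Phi$ to $0$. The last component stays nonzero on $|\omega|=2$. On the faces $\tau\in\{0,1\}$, deform $F_1$ linearly to $A_\tau v$. Then deform $A_\tau$ through invertible equivariant matrices as follows:

- contract the triangular factors of its block $LDU$ factorization to the identity;
- move the leading block to $\operatorname{diag}(\pm1,1,\dots,1)$ within $GL_k(\mathbb R)$;
- move the Schur complement linearly to any equivariant family of the same definiteness.

These changes extend to $M$ by linear interpolation in $\tau$.

Write $v=(w,u)\in\mathbb R^k\times\mathbb R^n$ and $s_i(\theta)=(a_i,b_i)$. After a final linear homotopy, the section consists of $\omega$ and

$$F_1=\Big(g(\tau)w_1,\,w_2,\dots,w_k,\ \big((2\tau-1-a_i)u_i\big)_i\Big),$$

$$F_2=\Big(w_1+\sum_iu_i,\ \sum_iu_ib_i,\ \dots,\ \sum_iu_ib_i^{n-2}\Big).$$

Here $g$ is smooth, takes the required values $\pm1$ at the endpoints, and vanishes at most at $\tau=1/10$.

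Consider a zero. If $w\ne0$, then $\tau=1/10$, so $u=0$ and $w=\pm e_1$. This contradicts $F_2=0$. Hence $w=0$, and $u$ is supported on points with $a_i=2\tau-1$. These points have distinct ordinates $b_i$, and $u$ annihilates all polynomials of degree at most $n-2$ in them. So all $n$ coordinates of $u$ are nonzero, and $u$ is determined up to sign.

Let $\xi_w$ be the first coordinate of $\theta_w$. The map $(2\tau-1,\xi)\mapsto(2\tau-1-a_i)_i$ is a linear isomorphism, since its columns form a Haar basis. Hence $\tau=1/2$ and every $\theta_w$ is vertical. There are $2^{n-1}$ such $\theta$, so the zeros form exactly one $G$-orbit.

At a zero, the Jacobian is block triangular in the variables $w$, $(\tau,\xi)$, $u$ and $\omega$. The blocks for $w$ and $\omega$ are invertible. The block for $(\tau,\xi)$ is $\operatorname{diag}(u)$ times the isomorphism above. The block for $u$ is an $(n-1)\times n$ Vandermonde matrix restricted to the orthogonal complement of its kernel $\mathbb Ru$. The zero is therefore transverse, and the parity is odd. ∎

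**Proof of Theorem 4** Let $T_-$ and $T_+$ belong to the negative and the positive cluster. Let $T\subset U$ be a nonempty finite set containing both, and put $k=|T|$. Let $I$ consist of $T$ and the $n$ leaves.

To each $i\in I$ we assign a position $x_i(\theta,\tau)$ and a switch $\sigma_i(\tau)\in[0,1]$, both continuous. Points of $T$ do not move. Leaves have $\sigma_i\equiv1$ and $x_i=p(\tau)+\varepsilon(\tau)s_i(\theta)$. As $\tau$ runs over $[0,1]$, we pass through three stages.

1. Start at the negative cluster, with $\sigma_t=1$ on $T_-$ and $\sigma_t=0$ on the rest of $T$. Shrink the cluster and carry it within $U\setminus T_-$ to a small ball in $U\setminus T$.
2. Change the switches one at a time, until $\sigma_t=1$ on $T_+$ and $\sigma_t=0$ on the rest of $T$.
3. Carry the cluster within $U\setminus T_+$ and enlarge it to the positive cluster.

This is possible because removing finitely many points does not disconnect $U$. At each time, at most one switch lies in $(0,1)$, and the points with $\sigma_i>0$ are uniformly separated.

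We prove (ii) first. Let $Q$ be a small closed cube centred at $0$, so that all cubes $x_i+Q$ lie in $U$ and those with $\sigma_i>0$ are disjoint. Let $\mathcal F$ be the compact convex set of probability measures on $Q$ from Lemma 10. For

$$\pi=(\theta,v,\tau,\nu)\in\Pi:=\mathbb T\times S^{k+n-1}\times[0,1]\times\mathcal F^I,$$

let $\mu=\sum_i\sigma_iv_i\,\nu_i(\cdot-x_i)$, and let $c_i$ be the median of $\mathcal K\mu$ on $x_i+Q$. Define

$$F_1=\big(\sigma_ic_i+(1-\sigma_i)v_i\big)_{i\in I},$$

$$F_2=\Big(\mu(\varphi_1),\dots,\mu(\varphi_q),\ \sum_i\sigma_i(1-\sigma_i)v_i,\ 0,\dots,0\Big)\in\mathbb R^{n-1},$$

where $\varphi_1,\dots,\varphi_q$ is a basis of $V$, so that $q+1\le n-1$. Both maps are continuous and equivariant, with $\Gamma$ permuting the $\nu_i$.

For $\tau\in\{0,1\}$, let $A_\tau$ be the Gram matrix on the switched-on points, extended by the identity on the others. These matrices have the structure required in Proposition 5. Moreover, $F_1\to A_\tau v$ uniformly as $Q$ shrinks, so the inequality required there holds for small $Q$.

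For $\nu'\in\mathcal F^I$, define the defect

$$\Delta(\pi,\nu')=\sum_i\int_Q|\mathcal K\mu(x_i+\zeta)-c_i|\,d\nu_i'(\zeta).$$

It is continuous, $G$-invariant and affine in $\nu'$. By Lemma 10, for each $\pi$ it vanishes at some $\nu'$.

We claim that $F_1$, $F_2$ and $\Delta(\pi,\nu)$ vanish together at some $\pi$. If not, compactness gives $\eta>0$ such that $\Delta(\pi,\nu)\ge\eta$ wherever $F_1$ and $F_2$ vanish. A finite partition of unity gives a continuous map $\Phi:\Pi\to\mathcal C^I$ with $\Delta(\pi,\Phi(\pi))<\eta$, where $\mathcal C\subset\mathcal F$ is the convex hull of finitely many measures. Averaging over $G$ makes $\Phi$ equivariant and preserves this inequality.

Embed $\mathcal C$ affinely in a Euclidean space $E_0$ so that $\mathcal C^I$ lies in the unit ball of $E=E_0^I$. Take $\nu$ to be the point of $\mathcal C^I$ nearest to $\omega$. Proposition 5 now gives a point with $F_1=0$, $F_2=0$ and $\nu=\Phi(\pi)$. There $\Delta(\pi,\nu)<\eta$, a contradiction. This proves the claim.

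At the point so obtained, $F_2=0$ shows that $\mu$ annihilates $V$ and that $v_i=0$ if $0<\sigma_i<1$. Next, $F_1=0$ shows that $v_i=0$ if $\sigma_i=0$ and that $c_i=0$ if $\sigma_i=1$. Since $v\ne0$ and the cubes are disjoint, $\mu\ne0$. Finally, $\Delta=0$ gives $\mathcal K\mu=0$ on $\operatorname{supp}\mu$. The remaining properties in (ii) follow from the construction of $\mu$.

For (i), use the same maps with $\nu_i=\delta_0$, $c_i=\mathcal K\mu(x_i)$ and $E=\{0\}$. ∎

We make two remarks on Theorem 4.

- It needs no smoothness. For example, a kernel that is strictly positive definite on one open set and strictly negative definite on another is repaired by no finite-dimensional $V$.
- The same is true of a Baire-generic continuous symmetric kernel. For each $n$, having clusters of both signs is an open condition in the uniform norm. To see that it is dense, first arrange $\kappa=\mathcal K(p,p)\neq0$. Then add $\pm\eta\chi(x)\chi(x')e^{-|x-x'|/r}$, where $\chi$ is a cutoff near $p$ and $0<\eta<|\kappa|/2$. Let $T$ be one point at distance $2\varepsilon$ from $p$. As $\varepsilon\to0$ and $r/\varepsilon\to0$, the matrix in Definition 3 tends to the definite matrix $\pm\eta\big(\mathrm{Id}+\frac{\kappa}{\kappa\pm\eta}\mathbf 1\mathbf 1^\top\big)$. The two signs are obtained at two different points $p$.

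## 4. Lower Bounds for Smooth Kernels

### 4.1 Kernels That Cannot Be Repaired

Suppose that $\mathcal K$ is $C^\infty$ near $(x_0,x_0)$, where $x_0\in U$. Its *Taylor matrices* in the first two coordinates are

$$H_j=\big(\partial_x^\alpha\partial_{x'}^{\alpha'}\mathcal K(x_0,x_0)\big)_{\alpha,\alpha'\in\mathbb N_0^2,\ |\alpha|,|\alpha'|\le j}.$$

The matrix $H_j$ has size $N_j=(j+1)(j+2)/2$, and $H_{-1}$ is empty. Call the degree $j$ *regular* if $H_{j-1}$ and $H_j$ are invertible. In that case let $\kappa_j^\pm$ be the numbers of positive and negative eigenvalues gained in passing from $H_{j-1}$ to $H_j$, so that $\kappa_j^++\kappa_j^-=j+1$. Put

$$b_q=(q+1)(2q+3).$$

**Theorem 6** *Let $d\ge2$ and $q\ge0$. Suppose that $\kappa_j^+\ge b_q$ and $\kappa_{j'}^-\ge b_q$ for some regular degrees $j$ and $j'$. Then for every $V$ with $\dim V\le q$ there is a noiseless problem with labels $\pm1$ such that*

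$$\inf_{f\in\mathcal H_{\mathbf z}}\|f-f_\rho\|_{L^2_{\rho_{\mathcal X}}}^2=1\qquad\text{almost surely, for every }m.$$

*The two classes have disjoint compact supports, and $\rho_{\mathcal X}(B(x,r))\le Cr^{d-1}$ for all balls. There is also a problem with finitely supported $\rho_{\mathcal X}$ on which the error after clipping is bounded below by a positive constant.*

The proof is in Appendix B. Summing over the degrees gives the following consequence.

**Corollary 7** *Let $d\ge2$, and let every $H_j$ be invertible. If a space of dimension $q$ repairs $\mathcal K$, then, after possibly replacing $\mathcal K$ by $-\mathcal K$, every $H_j$ has fewer than $b_q(j+1)$ negative eigenvalues.*

Since $H_j$ has about $j^2/2$ eigenvalues, only a vanishing fraction of them can have the minority sign. This is what *thinly indefinite* means in the title.

**Corollary 8** *Let $d\ge2$ and $0\in U$. Suppose that $\mathcal K(x,x')=\sum_kc_k\langle x,x'\rangle^k$ near $(0,0)$, with all $c_k\ne0$.*

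*(i) If both signs occur infinitely often among the $c_k$, the conclusions of Theorem 6 hold for every finite-dimensional $V$.*

*(ii) If the $c_k$ have one sign for $k\ge k_0$, and the series converges absolutely to $\mathcal K$ on $\mathcal X\times\mathcal X$, then the polynomials of degree less than $k_0$ repair $\mathcal K$.*

*Case (i) covers the sigmoid kernel $\tanh(a\langle x,x'\rangle+b)$, $a\ne0$, for all but countably many $b$, and in particular for every rational $b\ne0$.*

**Proof** At $x_0=0$ the matrix $H_j$ is diagonal, with entries $c_{|\alpha|}|\alpha|!\,\alpha!$. All $j+1$ new eigenvalues therefore have the sign of $c_j$, and (i) follows from Theorem 6.

In case (ii), a $V$-null measure would satisfy

$$0=\int\mathcal K\mu\,d\mu=\sum_{|\alpha|\ge k_0}c_{|\alpha|}\frac{|\alpha|!}{\alpha!}\,\mu(x^\alpha)^2.$$

All its moments would vanish, so it would be zero.

Each derivative of $\tanh$ is a nonzero integer polynomial in $\tanh$. So all $c_k$ are nonzero whenever $\tanh b$ is transcendental, which includes rational $b\neq0$. The series of $\tanh(at+b)$ has a finite radius of convergence, and the function has no real singularity. By Pringsheim's theorem, its coefficients cannot eventually have one sign. ∎

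### 4.2 Kernels That Can Be Repaired

The linear growth allowed by Corollary 7 does occur. In this subsection, subscripts on $x$ and $x'$ denote coordinates.

**Theorem 9** *Let $d\ge2$, $q\ge1$ and $\mathcal X=[-\frac12,\frac12]^d$, and put*

$$\mathcal K_q(x,x')=\frac{(1+x_1)(1+x_1')}{1-x_1x_1'}\Big(e^{\langle x,x'\rangle}-3\sum_{l<q}\frac{(x_2x_2')^l}{l!}\Big).$$

*At $x_0=0$ every degree is regular, and $\kappa_j^-=\min\{q,j+1\}$. The space $V=\operatorname{span}\{1,x_2,\dots,x_2^{q-1}\}$ repairs $\mathcal K_q$, so that (1), tuned as in Proposition 2, is universally consistent.*

**Proof** By the Leibniz rule, removing the factor $(1+x_1)(1+x_1')$ changes each $H_j$ by a congruence. On the plane, the remaining kernel is

$$\sum_{k,l\ge0}\frac1{l!}\Big(\sum_{i\le k}\frac1{i!}-3\cdot\mathbf 1_{l<q}\Big)(x_1x_1')^k(x_2x_2')^l.$$

Its coefficients are negative for $l<q$ and positive otherwise. This gives the count of eigenvalues.

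Let $a(x)=(1-x_1)/(1+x_1)$. Then $(a(x)+a(x'))\mathcal K_q(x,x')$ equals twice the bracket in the definition of $\mathcal K_q$. A $V$-null measure would therefore satisfy

$$0=\int a\,\mathcal K_q\mu\,d\mu=\iint e^{\langle x,x'\rangle}\,d\mu\,d\mu=\sum_\alpha\frac{\mu(x^\alpha)^2}{\alpha!},$$

which forces $\mu=0$. ∎

Table 1: Offsets needed in dimension $d\ge2$, under the assumptions of Corollary 8 and Theorem 9.

| Kernel | New eigenvalues in large degree $j$ | Offsets |
|---|---|---|
| Dot product, eventually one sign | all of that sign | finitely many suffice |
| $\mathcal K_q$ | $q$ negative, the rest positive | $q$ suffice |
| Sigmoid | all of one sign, which changes infinitely often | no finite number suffices |

### 4.3 Comments on the Lower Bounds

The exponent $d-1$ in Theorem 6 is the largest possible. Take a sigmoid kernel with all $c_k\neq0$, and suppose that $\rho_{\mathcal X}(B(x,r))\le Cr^s$ for some $s>d-1$. Let $\mu\ll\rho_{\mathcal X}$ be a null measure. The real analytic function $\mathcal K\mu$ then vanishes on a set of Hausdorff dimension at least $s$. The zero set of a nonzero real analytic function on $\mathbb R^d$ has dimension at most $d-1$ (Mityagin, 2020), so $\mathcal K\mu\equiv0$. Expanding at the origin shows that all moments of $\mu$ vanish, a contradiction. By Proposition 2, KENReg is consistent for such distributions without any offset.

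The restriction $d\ge2$ is also necessary. The kernel $e^{-xx'}$ on $[-1,1]$ has alternating coefficients, yet it has no null measure. If $\mu$ has infinite support, the entire function $\mathcal K\mu$ cannot vanish on it unless $\mu=0$. If $\mu$ has $k$ atoms, then $\mathcal K\mu$ is an exponential sum with at most $k-1$ real zeros.

Our results have limits. The number of minority eigenvalues per degree that $q$ offsets can absorb is located only between $q$ and $b_q-1$. Corollary 7 is a necessary condition, and we do not claim that it is sufficient. The bound for clipped estimators is proved only with a finitely supported input distribution.

## 5. Comparisons with Related Studies

Error bounds for sample-dependent hypothesis spaces go back to Wu and Zhou (2008). They were developed for indefinite kernels by Sun and Wu (2011), Guo and Shi (2013), Feng et al. (2016) and Shi et al. (2019), among others. Our results relate to earlier work as follows.

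- These upper bounds assume an approximation or source condition relative to $\rho_{\mathcal X}$. For the problem in Theorem 6, $f_\rho$ is orthogonal to the range of the integral operator of $\mathcal K$. The term $\mathbf T_1$ in Appendix C of Feng et al. (2016), assumed there to be $O(\lambda^\beta)$, then equals $1$ for every $\lambda$. So the assumption cannot be dropped, even after finitely many offsets are added.
- The closest positive results concern conditionally definite kernels, from Micchelli (1986) to the regression bounds of Takhanov and Assylbekov (2026). Corollary 8(ii) is an instance of that classical theory. Such kernels have finitely many eigenvalues of one sign, whereas $\mathcal K_q$ has unboundedly many of both signs.
- The closest negative result is the theorem of Mairhuber (1956) for fixed bases, which sample-dependent bases are designed to avoid. Smola et al. (2001) showed that the sigmoid kernel is not a Mercer kernel, but this does not by itself prevent consistency. We know of no earlier lower bound that holds against arbitrary offsets.

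Several tools are borrowed. The torus of rotating pairs and the count of one orbit of zeros appear in Gromov (2003) and Karasev et al. (2014); see Cohen and Handel (1978) for related obstructions to interpolation. The partition-of-unity step is an approximate selection in the sense of Cellina (1969). Lemma 11 is a real version of the theorem of Motzkin and Taussky (1955), which de Boor and Shekhtman (2008) applied to interpolation. The scaling in Appendix B is the flat limit (Barthelmé and Usevich, 2021). The identity behind Theorem 9 is a Lyapunov equation, used as in the inertia theorems of Wimmer (1974).

## 6. Conclusion

We studied whether finitely many offsets make kernel dictionary learning universally consistent in dimension at least two. For smooth kernels with invertible Taylor matrices, this requires the number of eigenvalues of one sign to grow at most linearly in the degree, and linear growth is attained. For the sigmoid kernel on a domain containing the origin, apart from countably many biases, no finite set of offsets suffices. It remains open whether $b_q$ can be replaced by a bound linear in $q$.

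## Appendix A. Two Lemmas

**Lemma 10** *Let $Q\subset\mathbb R^d$, $d\ge2$, be a closed cube of side $\delta$. Let $\mathcal F$ be the set of probability measures on $Q$ with $\nu(B(x,r))\le4d(2r/\delta)^{d-1}$ for all open balls. Then $\mathcal F$ is convex and weakly compact. Every $f\in C(Q)$ has a unique median $c(f)$ with respect to Lebesgue measure. The map $c$ is odd and $1$-Lipschitz in the uniform norm, and some $\nu\in\mathcal F$ is supported on $\{f=c(f)\}$.*

**Proof** The constraints defining $\mathcal F$ are convex and weakly closed. If $c<c'$ were both medians, the nonempty open set $\{c<f<c'\}$ would have measure zero. So the median is unique. It is odd, monotone, and commutes with adding constants, and hence it is $1$-Lipschitz.

Rescale to $\delta=1$, and let $Z=\{f=c(f)\}$. Let $P_l$ be the projection of $Z$ along the $l$-th axis. Draw $x,x'$ independently and uniformly from $Q$, and join them by changing one coordinate at a time. With probability at least $1/4$ we have $f(x)\ge c(f)\ge f(x')$, and then the path meets $Z$.

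The $l$-th segment lies on a uniformly distributed line in direction $l$, so it meets $Z$ with probability at most $|P_l|$. Hence $|P_l|\ge1/(4d)$ for some $l$. Lift the normalized Lebesgue measure on $P_l$ to the lowest point of $Z$ in each fibre. This is a Borel selection, and the lifted measure belongs to $\mathcal F$. ∎

Let $\mathcal P_j$ be the space of real bivariate polynomials of degree at most $j$. For $T\subset\mathbb R^2$, put $\mathcal I(T)=\{f\in\mathcal P_j:f|_T=0\}$.

**Lemma 11** *Let $j\ge1$, and let $Y$ be a $b$-dimensional space of homogeneous polynomials of degree $j$. There are sets $T$ of $N_j-b$ points for which $\mathcal I(T)$ has dimension $b$ and is arbitrarily close to $Y$.*

**Proof** We first show, by induction on the size, that every commuting pair $(M_1,M_2)$ of real matrices with real eigenvalues is a limit of pairs that are simultaneously diagonalizable over $\mathbb R$. If either matrix has two distinct eigenvalues, split the space into its generalized eigenspaces and use the induction hypothesis. Otherwise, after subtracting scalars, both matrices are nilpotent. If $M_1$ is a single Jordan block, then $M_2=g(M_1)$ for a polynomial $g$, and we perturb $M_1$ to have distinct real eigenvalues.

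In the remaining case, the nilpotency index $s$ of $M_1$ is less than the size. Since $M_2$ is nilpotent on the range of $M_1^{s-1}$, there is a vector $e$ with $e'=M_1^{s-1}e\ne0$ and $M_2e'=0$. The cyclic subspace $W$ that $e$ generates under $M_1$ has an $M_1$-invariant complement. Let $R$ be the projection onto $W$ along this complement.

For $l\ge1$, the restriction of $RM_2^lR$ to $W$ commutes with $M_1$ and annihilates $e'$. It is therefore a polynomial in $M_1$ without constant term. Consequently every word in $R$ and $M_2$ that contains $M_2$ has trace zero, and $\operatorname{tr}(M_2+\varepsilon R)^l=s\varepsilon^l$ for all $l\ge1$. So $M_2+\varepsilon R$ commutes with $M_1$ and has exactly the eigenvalues $0$ and $\varepsilon$. This reduces the problem to the first case.

Now let $\mathcal A$ be the quotient of the polynomial ring by the ideal spanned by $Y$ and all monomials of degree greater than $j$. Let $M_1,M_2$ be the multiplications by the two coordinates on $\mathcal A$. The map $f\mapsto f(M_1,M_2)1$ from $\mathcal P_j$ to $\mathcal A$ is onto, with kernel $Y$. For a nearby diagonalizable pair it is still onto, and its kernel is close to $Y$. In a joint eigenbasis it reads $f\mapsto(f(t_i)e_i)_i$, where the $t_i\in\mathbb R^2$ are the joint eigenvalues. Surjectivity forces the $t_i$ to be distinct and the $e_i$ to be nonzero. The kernel is therefore $\mathcal I(\{t_i\})$. ∎

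## Appendix B. Proof of Theorem 6

Let $n$ be the least power of two with $n\ge q+2$. Then $n\le2q+2$, so

$$b:=\dim\mathcal P_{n-1}=n(n+1)/2\le b_q.$$

We show that $\kappa_j^-\ge b$ for a regular degree $j$ yields a negative $n$-cluster. Note that $n\le b\le j+1$.

Translate $x_0$ to $0$ and work in the plane. For distributions $\xi,\xi'$ supported near $0$, put $[\xi,\xi']=(\xi\otimes\xi')(\mathcal K)$. Let $J_j$ be the span of the functionals $f\mapsto\partial^\alpha f(0)$ with $|\alpha|\le j$. It is dual to $\mathcal P_j$, and the form $[\cdot,\cdot]$ has matrix $H_j$ on it.

### Step 1: Choosing the Leading Forms

The orthogonal complement of $J_{j-1}$ in $J_j$ contains a negative definite subspace $\Xi$ of dimension $b$. The space $\Xi^\perp\subset J_j$ contains $J_{j-1}$ and has codimension $b$. It is therefore the annihilator $Y^\circ$ of a $b$-dimensional space $Y$ of homogeneous polynomials of degree $j$.

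Call such a space $Y$ *favourable* if $Y^\circ$ is nondegenerate and its orthogonal complement in $J_j$ is negative definite. This is an open condition, and we have just found a space that satisfies it.

### Step 2: Choosing the Points

By Lemma 11, there is a set $T$ of $N_j-b$ points such that $\mathcal I(T)$ has dimension $b$ and its degree-$j$ parts form a favourable $b$-dimensional space $Y_T$. These properties persist under small perturbations of $T$.

Consider the determinant on $\mathcal P_j$ of the $N_j$ functionals consisting of a basis of $J_{n-1}$ and the evaluations at $T$. It is a polynomial in $T$. It is not identically zero, because $J_{n-1}$ is $b$-dimensional on $\mathcal P_j$ and point evaluations span the dual of $\mathcal P_j$. We perturb $T$ so that the determinant is nonzero. In particular, $0\notin T$.

### Step 3: Shrinking the Points

For $\eta>0$, let $W_\eta=\operatorname{span}\{\delta_{\eta t}:t\in T\}$ and $\Lambda_\eta=J_{n-1}\oplus W_\eta$. By Step 2, $\Lambda_1$ has a basis $(\xi_\alpha)_{|\alpha|\le j}$ dual to the monomials $x^\alpha/\alpha!$. The functionals $\xi_\alpha^\eta(f)=\eta^{-|\alpha|}\xi_\alpha(f(\eta\,\cdot))$ form a basis of $\Lambda_\eta$. By Taylor's formula,

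$$\xi_\alpha^\eta(f)=\partial^\alpha f(0)+O(\eta\|f\|_{C^{j+1}}).$$

The matrix of $[\cdot,\cdot]$ in this basis therefore tends to $H_j$ as $\eta\to0$.

In the same basis, $W_\eta$ consists of the coefficient vectors $(c_\alpha)$ that satisfy

$$\sum_\alpha c_\alpha\,\eta^{j-|\alpha|}\,\partial^\alpha f(0)=0\qquad\text{for all }f\in\mathcal I(T).$$

So $W_\eta$ converges to $Y_T^\circ$.

Fix $\eta$ small. Since $Y_T$ is favourable, $W_\eta$ is nondegenerate and its orthogonal complement in $\Lambda_\eta$ is negative definite. The first statement says that $\mathcal K_{\eta T}$ is invertible. Orthogonal projection maps $J_{n-1}$ isomorphically onto that complement, and the form induced on $J_{n-1}$ is the form of $\mathcal K^{\eta T}$. Hence $\mathcal K^{\eta T}$ is negative definite on $J_{n-1}$.

### Step 4: Shrinking the Cluster

Let $\mu=\sum_iu_i\delta_{\varepsilon s_i(\theta)}$ with $|u|=1$. Taylor's formula gives $\mu=\xi+\xi'$, where $\xi'$ has norm $O(\varepsilon^n)$ in the dual of $C^n$ and

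$$\xi(f)=\sum_{|\alpha|<n}\frac{\varepsilon^{|\alpha|}}{\alpha!}\Big(\sum_iu_is_i^\alpha\Big)\partial^\alpha f(0).$$

Evaluations at $n$ distinct points are independent on $\mathcal P_{n-1}$. By compactness, $|\xi|\ge c\,\varepsilon^{n-1}$ uniformly in $\theta$ and $u$. Therefore

$$(\mu\otimes\mu)(\mathcal K^{\eta T})\le-c'|\xi|^2+O(\varepsilon^n|\xi|+\varepsilon^{2n})\le-(c'-O(\varepsilon))\,|\xi|^2<0$$

for small $\varepsilon$. This is a negative $n$-cluster.

### Step 5: Deriving the Lower Bounds

Steps 1–4 applied to $\mathcal K$ in degree $j'$ give a negative $n$-cluster. Applied to $-\mathcal K$ in degree $j$, they give a positive $n$-cluster of $\mathcal K$. Since $\dim V\le n-2$, Theorem 4 provides both kinds of $V$-null measure. Proposition 2(i) turns them into the two problems in the statement. ∎
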